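# Bounds on the Loss from Coordinate Predictors in Interval Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an interval step control can gain by using predictors and corrector hyperplanes other than coordinate ones. The test is taken in mean value form, the Jacobian matrix is enclosed by a Taylor majorant over an axis-parallel box centered on the arc, and steps are measured along the tangent. For $n$ equations we show that (i) under the Gauss–Seidel test, the best coordinate predictor loses at most a factor 2 against all predictors, frames and preconditioners, and no smaller constant works for all $n$; and (ii) against simplified Newton inclusion tests on arbitrary convex sets, its worst loss is of exact order $n^{1/4}$. We also show that (iii) a full-rank $n\times(n+1)$ interval matrix has a strongly regular square submatrix once its radius is divided by $2n$, while division by a quantity of order $n/\log n$ may be needed before any corrector hyperplane is admissible. Result (iii) rests on a sharp extension to rectangular matrices of Rump's estimate for the componentwise distance to singularity.

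## 1. MOTIVATION AND INTRODUCTION

Background on continuation may be found in [1]. The facts we need about interval linear algebra are in [10].

Let $H:\mathbf R^{n+1}\to\mathbf R^n$. Kearfott [6] follows an arc of $H^{-1}(0)$ by choosing a predictor direction $B$ and a frame $W$ for the corrector hyperplane. A step is accepted when an interval Gauss–Seidel sweep maps a box of corrector coordinates into itself.

The theory in [6] leaves $B$ and $W$ free, but the experiments show that the choice matters. The tangent predictor needs between 2.3 and 5.6 times as many steps as a coordinate predictor selected by a simplified form of the rule in [11]. Kearfott suggests the widening of intervals as a cause. This raises the following question.

> *Could some other predictor and frame do much better than all of the coordinate predictors?*

Later methods use coordinate boxes [7], parallelotopes [9], or higher-order predictors with Taylor models [5]. A priori step bounds for a fixed homotopy parameter appear in [8]. We know of no earlier result that compares one choice of predictor and frame with all others.

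For the version of the test described in Section 2, the possible gain is at most a factor 2. If we also allow arbitrary convex corrector regions and remove all overestimation from the matrix products, the largest possible gain is of order $n^{1/4}$.

A related question is how wide an interval Jacobian matrix $[A-\theta D,A+\theta D]$ can be while some corrector hyperplane remains usable. For square $A$, Rump [12] showed that the least $\theta$ admitting a singular member lies within a factor $(3+2\sqrt2)n$ of $1/\rho(|A^{-1}|D)$. He conjectured the factor $n$. We recall that the conjecture has recently been deduced from Ball's plank theorem [2], in [15], and we claim neither the square case nor the idea of using planks.

For rectangular matrices, Rump [13] showed that the usual componentwise condition numbers no longer estimate the distance to rank deficiency. Shary [14] gives a sufficient rank test based on the pseudoinverse, and exhibits a full-rank interval matrix with no regular square submatrix. Convex families of surjective matrices with no common subspace of invertibility are studied in [3]. We show that the estimate with the sharp factor $n$ holds for all $n\times m$ matrices, provided the inverse is replaced by the best right inverse.

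Section 2 contains the comparison theorems. Section 3 finds the exact worst-case losses of particular predictor rules for uniformly scaled enclosures. Section 4 gives the extremal examples, and Section 5 lists conclusions and limitations.

## 2. THE UNDERLYING COMPARISON THEOREMS

Vectors and matrices are written in uppercase, their entries in lowercase, and interval quantities in boldface. Absolute values and inequalities are entrywise. We write $e_k$ for a coordinate vector, $\mathbb 1$ for a vector of ones, and $\rho$ for the spectral radius. Arithmetic is exact.

Let $H(Y)=0$, let $A=H'(Y)$ have rank $n$, and let $T$ be a unit null vector of $A$.

**ASSUMPTION 2.1.** *For $U\ge0$, the Jacobian matrix on the box $Y+[-U,U]$ is enclosed by*
$$\mathbf A(U)=[A-\Delta(U),\,A+\Delta(U)],\qquad \Delta=\Phi'.$$
*The $n$ components of $\Phi$ are power series with nonnegative coefficients and no terms of degree less than 2. Only vectors $U$ at which $\Phi'$ converges are considered.*

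For analytic $H$, one may form $\Phi$ from the nonlinear Taylor terms at $Y$ by taking absolute values of the coefficients. Put
$$Q(U)=\Delta(U)U.$$
Both $\Delta$ and $Q$ are nondecreasing, and $Q(\tau U)\le\tau^2Q(U)$ for $0\le\tau\le1$.

A *step* consists of a nonsingular matrix $(B\;W)$ with first column $B$, a length $\delta>0$, a vector of radii $R>0$, and an $n\times n$ preconditioner $P$. No orthogonality is required. The region
$$\{Y+sB+WX:\ |s|\le\delta,\ |X|\le R\}$$
has interval hull $Y+[-U,U]$, where $U=\delta|B|+|W|R$. Set
$$\mathbf G=P(\mathbf A(U)W),\qquad \mathbf K=[-\delta,\delta]\,P(\mathbf A(U)B).$$
The step is *accepted* if a Gauss–Seidel sweep for $\mathbf GX=-\mathbf K$ maps $[-R,R]$ into its interior. This is the test (2.7) of [6] for a flat corrector, with three changes: the step and the expansion are centered at $Y$, the residual is in mean value form, and the box need not be a cube.

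When $AW$ is nonsingular, $C=W(AW)^{-1}$ is the unique right inverse of $A$ with the same range as $W$. Right inverses thus correspond to corrector hyperplanes. The last hyperplane of the step meets the tangent line at $Y\pm\sigma T$, where
$$\sigma=\delta\,\|B-CAB\|_2 .$$
We call $\sigma$ the *advance* of the step.

A *coordinate step* has $B=e_k$, where $t_k\ne0$, and has the remaining coordinate vectors as the columns of $W$. Its right inverse is
$$C_k=C-T(e_k^TC)/t_k, \tag{2.1}$$
where $C$ is any right inverse of $A$.

We say that $U$ is a *majorant* for $(\sigma,C)$ if
$$U>0\quad\text{and}\quad U\ge\sigma|T|+|C|Q(U). \tag{2.2}$$
Let $\sigma(C)$ be the supremum of those $\sigma$ for which a majorant exists.

**LEMMA 2.2.** *The supremum of the advances of accepted steps with right inverse $C$ is $\sigma(C)$. For $C=C_k$, coordinate steps alone give the same supremum.*

The elimination of $P$ in the proof is the familiar optimality of the midpoint inverse; compare [10].

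PROOF OF LEMMA 2.2: Let $\langle\cdot\rangle$ denote the least absolute value of an interval, or the comparison matrix of a matrix. The sweep produces symmetric intervals with radii
$$\bar r_i=\Bigl(|\mathbf k_i|+\sum_{j<i}|\mathbf g_{ij}|\bar r_j+\sum_{j>i}|\mathbf g_{ij}|r_j\Bigr)\Big/\langle\mathbf g_{ii}\rangle .$$
Suppose the step is accepted. Repeating the recursion with a small positive number added to each numerator gives $0<R'<R$ with $\langle\mathbf G\rangle R'>|\mathbf K|$.

Put $U'=\delta|B|+|W|R'$, so that $0<U'\le U$. Since $\mathbf G$ has midpoint $PAW$ and radius $|P|\Delta(U)|W|$, we get
$$\langle PAW\rangle R'>\delta|PAB|+|P|Q(U').$$
Hence $PAW$ is an H-matrix. Ostrowski's inequality $|(PAW)^{-1}|\le\langle PAW\rangle^{-1}$ gives
$$R'>\delta|(AW)^{-1}AB|+|(AW)^{-1}|Q(U'). \tag{2.3}$$
Multiplying by $|W|$ and adding $\delta|B|$ shows that $U'$ is a majorant for the advance of the step.

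Conversely, (2.3) implies that the step with radii $R'$ and preconditioner $(AW)^{-1}$ is accepted. Let $U$ satisfy (2.2) with $\sigma>0$, and let $0<\tau<1$. Take
$$B=T,\qquad W=C,\qquad\delta=\tau^2\sigma,\qquad R'=\tau^2Q(U)+\epsilon\mathbb 1 .$$
For small $\epsilon>0$ we have $U'\le\tau U$. Then $Q(U')<R'$, which is (2.3).

If $C=C_k$, take instead the coordinate step with $\delta=\tau^2\sigma|t_k|$ and $r'_j=\tau u_j$ for $j\ne k$. Again $U'\le\tau U$, and the $j$-th component of the right side of (2.3) is at most $\tau^2u_j<r_j'$.

Both steps have advance $\tau^2\sigma$. Let $\tau\to1$. ∎

The best advances over all steps and over coordinate steps are therefore
$$\sigma_{\rm all}=\sup_C\sigma(C),\qquad \sigma_{\rm crd}=\max_{t_k\ne0}\sigma(C_k).$$
The next lemma passes from any hyperplane to a coordinate hyperplane.

**LEMMA 2.3.** *Suppose $U>0$, $L\ge0$, $\sigma\ge0$ and $\sigma|T|+|C|L\le U$. If $k$ maximizes $|t_k|/u_k$, then*
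$$\sigma|T|+\tfrac12|C_k|L\le U .$$

PROOF OF LEMMA 2.3: The choice of $k$ gives $(u_k/|t_k|)\,|T|\le U$. By (2.1),
$$|C_k|L\le|C|L+\frac{(|C|L)_k}{|t_k|}|T|\le(U-\sigma|T|)+\Bigl(\frac{u_k}{|t_k|}-\sigma\Bigr)|T|\le2(U-\sigma|T|).\qquad∎$$

**THEOREM 2.4.** *Under Assumption 2.1, $\sigma_{\rm all}\le2\sigma_{\rm crd}$.*

PROOF OF THEOREM 2.4: Let $U$ be a majorant for $(\sigma,C)$. Apply Lemma 2.3 with $L=Q(U)$ and divide by 2. Since $Q(U/2)\le Q(U)/4$, the vector $U/2$ is a majorant for $(\sigma/2,C_k)$. ∎

Theorem 2.4 might be blamed on the interval product $\mathbf A(U)W$, which penalizes tilted frames. We therefore consider a test with no such product and no restriction to boxes.

If $|V|\le U$, then $H(Y+V)=(A-E)V$ for some $|E|\le\Delta(U)$. For $V\in\sigma T+\operatorname{range}C$, the simplified Newton map $V\mapsto V-CH(Y+V)$ therefore takes the value $\sigma T+CEV$.

We say that $\sigma>0$ passes the *convex test* if there are $C$, $U$ and a nonempty compact convex set $\mathcal K\subset\operatorname{range}C$ such that
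$$|V|\le U\quad\text{and}\quad CEV\in\operatorname{int}\mathcal K\qquad\text{for all }V\in\sigma T+\mathcal K,\ |E|\le\Delta(U). \tag{2.4}$$
The interior is taken in $\operatorname{range}C$. This is Krawczyk's test with the midpoint inverse, evaluated without overestimation on an arbitrary convex set, and imposed only on the last hyperplane of the step.

Let $\sigma_{\rm cvx}$ be the supremum of such $\sigma$. The sets $C[-R',R']$, for the steps with $B=T$ in the proof of Lemma 2.2, show that $\sigma_{\rm cvx}\ge\sigma_{\rm all}$.

**THEOREM 2.5.** *Under Assumption 2.1,*
$$\sigma_{\rm cvx}\le8n^{1/4}\sigma_{\rm all}\le16n^{1/4}\sigma_{\rm crd}.$$

PROOF OF THEOREM 2.5: Assume (2.4), and write $\Delta=\Delta(U)$. We first find a large parallelotope in $\mathcal K$.

Call $L\ge0$ *inner* if $C[-L,L]\subset\mathcal K$. The inner vectors form a compact convex set containing $0$, and any nonnegative vector below an inner vector is inner. For fixed $V$, the products $EV$ fill the box $[-\Delta|V|,\Delta|V|]$. By (2.4) and compactness, there is an $\epsilon>0$ such that
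$$\epsilon\mathbb 1+\Delta|V|\ \text{ is inner for every }V\in\sigma T+\mathcal K. \tag{2.5}$$

Let $L$ be inner. Give its entries independent random signs, and let $X\in\mathcal K$ be the image of the resulting vector under $C$. Khintchine's inequality gives
$$\mathbb E\Bigl|\sum_{i=1}^n\pm a_i\Bigr|\ge\Bigl(\tfrac13\sum a_i^2\Bigr)^{1/2}\ge\frac{\sum|a_i|}{2\sqrt n},$$
so $\mathbb E|X|\ge|C|L/(2\sqrt n)$. Since $X$ is symmetric, $\mathbb E|\sigma T+X|$ dominates both $\sigma|T|$ and $\mathbb E|X|$. Thus
$$\mathbb E|\sigma T+X|\ge S+|C|L/\kappa,\qquad\text{where }S=\tfrac12\sigma|T|,\quad\kappa=4\sqrt n .$$
Averaging (2.5), we see that the nondecreasing map
$$L\mapsto\epsilon\mathbb 1+\Delta(S+|C|L/\kappa)$$
preserves inner vectors. Its iterates from $0$ increase to an inner fixed point $L>0$.

Put $Z=|C|L/\kappa$. Since $\sigma T+C[-L,L]\subset[-U,U]$, we have
$$S\le U,\qquad Z\le U/\kappa,\qquad|C|\Delta(S+Z)\le\kappa Z. \tag{2.6}$$

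We now construct a majorant. Let $s=1/(4n^{1/4})$, so that $1/\kappa=4s^2\le s$, and put $U'=sS+Z$. Then $U'\le2sU$. Also $U'>0$, because $(T\;C)$ is nonsingular and so has no zero row.

Let $\Phi_d$ be the homogeneous part of $\Phi$ of degree $d\ge2$, and let $\Delta_d=\Phi_d'(U)$. Euler's identity gives $Q=\sum_d d\,\Phi_d$. Since $\Phi_d'$ is nondecreasing,
$$
\begin{aligned}
d\,\Phi_d(U')&\le d\,\Phi_d(Z)+d\,\Phi_d'(U')\,sS\\
&=\Phi_d'(Z)Z+d\,\Phi_d'(U')\,sS\\
&\le\kappa^{1-d}\Delta_dZ+d(2s)^{d-1}s\,\Delta_dS\\
&\le\kappa^{-1}\Delta_d(Z+S).
\end{aligned}
$$
The last line uses $d(2s)^{d-2}\le d\,2^{2-d}\le2$.

Summing over $d$ and applying (2.6) gives $|C|Q(U')\le Z$. Hence $U'$ is a majorant for $(s\sigma/2,C)$, and $\sigma\le8n^{1/4}\sigma(C)$. Theorem 2.4 gives the second inequality. ∎

Our last comparison concerns nonsingularity alone, and does not use Assumption 2.1. Let $A$ be an $n\times m$ matrix of rank $n$, let $D\ge0$, and put $\mathbf A_\theta=[A-\theta D,A+\theta D]$. Define:

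- $\theta_{\rm rank}$, the supremum of those $\theta$ for which every $M\in\mathbf A_\theta$ has rank $n$;
- $\theta_{\rm hyp}$, the supremum of those $\theta$ for which a single $m\times n$ matrix $W$ makes $MW$ nonsingular for all $M\in\mathbf A_\theta$;
- $\lambda=\inf\{\rho(D|C|):AC=I\}$;
- for $m=n+1$, $\theta_{\rm crd}=\max_{t_k\ne0}1/\rho(D|C_k|)$.

We use the convention $1/0=\infty$. Some square submatrix of $\mathbf A_\theta$ is *strongly regular*, meaning that it becomes an H-matrix after midpoint preconditioning, exactly when $\theta<\theta_{\rm crd}$.

We need the following case of Ball's theorem [2]: *for any $n$ linear functionals $\varphi_i$ on a finite-dimensional real normed space, there is a point $X$ of the closed unit ball with $|\varphi_i(X)|\ge\|\varphi_i\|/n$ for every $i$.*

**THEOREM 2.6.** *For every $m\ge n$,*
$$1/\lambda\le\theta_{\rm hyp}\le\theta_{\rm rank}\le n/\lambda .$$
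*If $m=n+1$, then $\theta_{\rm crd}\ge1/(2\lambda)$, and hence $\theta_{\rm rank}\le2n\,\theta_{\rm crd}$.*

PROOF OF THEOREM 2.6: Suppose $\theta\rho(D|C|)<1$ and $|E|\le\theta D$. Then $\rho(EC)<1$, so $(A-E)C=I-EC$ is nonsingular. This proves the first inequality. The second is immediate.

For the third, suppose all members of $\mathbf A_\theta$ have rank $n$. By compactness, the same holds for $[A-D',A+D']$ with some $D'>\theta D$. For a positive $m$-vector $\Omega$, linear programming duality gives
$$h_i(\Omega):=\min\{\Omega^T|V|:AV=e_i\}=\max\{x_i:|A^TX|\le\Omega\}. \tag{2.7}$$
The functions $h_i$ are positive and continuous. Apply Brouwer's theorem on the unit simplex to the map $L\mapsto h(D'^TL)$, normalized to have sum 1. We obtain $L>0$ and $\mu>0$ with
$$h(\Omega)=\mu L,\qquad\Omega=D'^TL .$$
Let the columns of $C$ be minimizers in (2.7). Then $AC=I$ and $L^TD'|C|=\mu L^T$. Since $L>0$, it follows that $\rho(D'|C|)=\mu$.

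The set $\{X:|A^TX|\le\Omega\}$ is the unit ball of a norm on $\mathbf R^n$. By (2.7), the $i$-th coordinate functional has norm $\mu l_i$. Ball's theorem gives an $X$ in this set with $|X|\ge\mu L/n$. If $\mu\ge n$, then $X\neq0$ and
$$|A^TX|\le D'^TL\le D'^T|X| .$$
We can then choose $|E|\le D'$, one column at a time, with $X^T(A-E)=0$. This contradicts the rank assumption. Hence $\theta\lambda\le\mu<n$.

Finally, let $m=n+1$, let $C$ be any right inverse, and let $\mu>\rho(D|C|)=\rho(|C|D)$. There is a $U>0$ with $|C|DU\le\mu U$. Lemma 2.3, with $\sigma=0$ and $L=DU/\mu$, gives $|C_k|DU\le2\mu U$. Thus $\rho(D|C_k|)\le2\mu$. ∎

The proof gives the strict inequality $\theta\lambda<n$ whenever $\mathbf A_\theta$ has full rank. For $m=n+1$, the matrix $\mathbf A_{\theta/(2n)}$ then has a strongly regular square submatrix.

The number $\lambda$ can be found by bisection and linear programming. Indeed, $\lambda<\mu$ if and only if some $m\times n$ matrix $W$ and some vector $L$ satisfy
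$$AW=\operatorname{diag}(L),\qquad D|W|\mathbb 1<\mu L .$$
A solution supplies the corrector frame $W=C\operatorname{diag}(L)$ as well.

## 3. SPECIFIC PREDICTORS

### 3.1 Three rules.

We compare the following choices.

1. The *best coordinate* maximizes $\sigma(C_k)$. By (2.1), all the $C_k$ come from one factorization by rank-one updates.
2. The *tangent predictor* corrects in $T^\perp$, so its right inverse is the pseudoinverse $A^+$. We allow it the best frame in $T^\perp$. Orthogonal frames, as used in [6], can do no better.
3. The *largest-component rule*, Algorithm 3.5 of [6], takes $C_k$ with $|t_k|$ maximal.

The *loss* of a rule with right inverse $C$ is $\sigma_{\rm all}/\sigma(C)$.

Theorem 2.4 has no analogue for the tangent predictor. Take $H(y_1,y_2)=y_1+y_2+y_2^2/2$ at the origin, with $Q(U)=u_2^2$. Then $\sigma(C_2)=\infty$. For $A^+$, however, (2.2) requires $u_2\ge\sigma/\sqrt2+u_2^2/2$, so $\sigma(A^+)\le1/\sqrt2$.

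### 3.2 Uniformly scaled enclosures.

The losses are finite when the enclosure treats all variables alike, in the following sense.

**ASSUMPTION 3.1.** *$\Phi(U)=\frac12(\mathbb 1^TU)^2L$ for some nonzero $L\ge0$.*

Such an enclosure results from bounding all second derivatives of the $i$-th equation by one number $l_i$.

**THEOREM 3.2.** *Over all problems with $n$ equations that satisfy Assumptions 2.1 and 3.1, the suprema of the losses are as follows.*

| Rule | Worst loss |
|---|---|
| Best coordinate | $2n/(n+1)$ |
| Tangent | $(1+\sqrt{n+1})/2$ |
| Largest component | $n$ |

The first entry is a form of the standard comparison between a weighted median and the best data point.

PROOF OF THEOREM 3.2: We prove the upper bounds here. Test Functions 1 and 2 below show that they are sharp.

Put $\gamma(C)=\mathbb 1^T|C|L$. Summing (2.2) gives $s\ge\sigma\|T\|_1+\gamma(C)s^2$, where $s=\mathbb 1^TU$. Conversely, if this inequality is strict, adding a suitable positive vector to $\sigma|T|+s^2|C|L$ gives a majorant with sum $s$. Hence
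$$\sigma(C)=\frac1{4\|T\|_1\,\gamma(C)} . \tag{3.1}$$

Fix $C$, and write $\gamma=\gamma(C)$, $c_k=(|C|L)_k$ and $w_k=|t_k|/\|T\|_1$. Row $k$ of $C_k$ vanishes, so (2.1) gives
$$\gamma(C_k)\le\gamma+c_k(1-2w_k)/w_k\qquad(w_k>0).$$
If some $w_k\ge\frac12$, then $\gamma(C_k)\le\gamma$. Otherwise $n\ge2$, and convexity gives
$$\sum_k\frac{w_k}{1-2w_k}\ge\frac{n+1}{n-1}.$$
Since $\sum c_k=\gamma$, some $k$ with $w_k>0$ has $c_k(1-2w_k)/w_k\le\gamma\,(n-1)/(n+1)$. This proves the first bound.

Any other right inverse $C'$ equals $(C'A)C$. Hence $\gamma(C')\le\|C'A\|_1\,\gamma(C)$, where $\|\cdot\|_1$ is the largest absolute column sum.

For $C'=A^+$ we have $C'A=I-TT^T$. Writing $|t_j|=\cos\phi$ with $0\le\phi\le\pi/2$, its $j$-th absolute column sum is
$$1-t_j^2+|t_j|\sum_{i\ne j}|t_i|\le\sin^2\phi+\sqrt n\,\sin\phi\cos\phi\le\frac{1+\sqrt{n+1}}2 . \tag{3.2}$$

For $C'=C_k$ we have $C'A=I-Te_k^T/t_k$. Its absolute column sums are $1$ and $\sum_{j\ne k}|t_j|/|t_k|$. These are at most $n$ when $|t_k|$ is maximal. ∎

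## 4. THE EXTREMAL EXAMPLES

In the three test functions, $Y=0$ and $H(Z)=AZ+\Phi(Z)$ is quadratic.

**TEST FUNCTION 1.** *The factor 2.*

Let $T$ be a multiple of $\mathbb 1$, and let the rows of $C$ be $e_1^T,\dots,e_n^T,-e_1^T$. The matrix $(C\;T)$ is nonsingular, so the equations $AC=I$ and $AT=0$ define $A$. Use Assumption 3.1 with $L=\mathbb 1$.

Then $\gamma(C)=n+1$. Any two rows of $C$ are at distance 2 in the 1-norm, so $\gamma(C_k)=2n$ for every $k$. By (3.1), the best coordinate has loss $2n/(n+1)$. Thus no constant below 2 serves in Theorem 2.4 for all $n$.

**TEST FUNCTION 2.** *The tangent and largest-component rules.*

Let $T=(\cos\phi,\ \sin\phi/\sqrt n,\dots,\sin\phi/\sqrt n)^T$ with $0<\phi<\pi/2$. Let the rows of $A$ be an orthonormal basis of $T^\perp$ whose first member is a positive multiple of $e_1-t_1T$. Then $Ae_1$ is a positive multiple of $e_1$. Use Assumption 3.1 with $L=Ae_1$.

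Now $\gamma(C)=\|CAe_1\|_1$, and in particular $\gamma(C_{n+1})=1$. A suitable $\phi$ gives equality throughout (3.2) for $j=1$, so the tangent bound is attained. If instead $t_1$ slightly exceeds the other components, the largest-component rule selects $k=1$, and $\gamma(C_1)$ is arbitrarily close to $n$. Both losses occur with a perfectly conditioned Jacobian matrix.

**TEST FUNCTION 3.** *The exponent $1/4$.*

Let $O$ be the Hartley matrix, with entries $(\cos(2\pi ij/n)+\sin(2\pi ij/n))/\sqrt n$. It is orthogonal and its entries are at most $\sqrt{2/n}$ in absolute value. Its rows therefore have 1-norms between $\sqrt{n/2}$ and $\sqrt n$. Take
$$A=(O^T\ \ 0),\qquad\Phi(U)=\tfrac12\|U\|_2^2\,\mathbb 1 .$$
Here $T=e_{n+1}$, and the first $n$ rows of every right inverse form $O$.

A majorant with $q=\|U\|_2^2$ has $u_{n+1}\ge\sigma$ and $u_j\ge q\sqrt{n/2}$ for $j\le n$. Hence $q\ge\sigma^2+n^2q^2/2$, which gives
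$$\sigma_{\rm all}\le\frac1{\sqrt2\,n}.$$

For the convex test, put
$$\beta=\frac1{2n^{3/2}},\qquad\mathcal K=C_{n+1}[-\beta,\beta]^n,\qquad U=(\sqrt n\beta,\dots,\sqrt n\beta,\sigma)^T .$$
Every $X\in\mathcal K$ has $x_{n+1}=0$ and $\|X\|_2\le\sqrt n\beta$. Hence $|\sigma T+X|\le U$ and $\|X\|_1\le n\beta$. Since $\Delta(U)=\mathbb 1U^T$, each entry of $|E(\sigma T+X)|$ is at most
$$\sigma^2+n^{3/2}\beta^2=\sigma^2+\beta/2 .$$
So (2.4) holds for all $0<\sigma<1/(2n^{3/4})$. We conclude that
$$\sigma_{\rm cvx}\ge\frac{n^{1/4}}{\sqrt2}\,\sigma_{\rm all}\ge\frac{n^{1/4}}{\sqrt2}\,\sigma_{\rm crd}.$$

**TEST MATRIX 1.** *The factor $n$ in Theorem 2.6.*

This is Rump's square example [12], with a zero column appended. Let $n\ge2$, and let $J$ be the cyclic shift with one sign reversed, so that $J^n=-I$. Take $A=(I-J\ \ 0)$ and $D=|A|$.

The two nonzero terms of $\det(I-J)$ have the same sign, so $\theta_{\rm rank}=1$. All entries of $(I-J)^{-1}=\frac12(I+J+\dots+J^{n-1})$ are $\pm\frac12$, so $\lambda=n$.

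In that example, the gap disappears if regularity is decided exactly. In the next one it does not.

**TEST MATRIX 2.** *Full rank without a corrector hyperplane.*

Let $\ell\ge10$ and $n=12\ell+3$. Take four disjoint trees, each consisting of a center and three legs of $\ell$ edges. Their $n+1$ vertices index the unknowns. Write $z_{ij}$ for the unknown at the end of leg $i$ of tree $j$.

The rows of $A$ are the $12\ell$ differences across edges, together with the three forms $\sum_js_{ij}z_{ij}$, where
$$(s_{ij})=\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$
This is a standard full-rank sign pattern [4]. Its rows are the three ways of splitting the trees into two pairs. Take $D=|A|$.

**THEOREM 4.1.** *Test Matrix 2 has $\theta_{\rm rank}=1$ and*
$$\theta_{\rm hyp}\le\frac{24\ln n}{n-3}.$$
*For $\theta=6/(n-3)$, every $n\times n$ submatrix of $\mathbf A_\theta$ contains a singular matrix.*

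PROOF OF THEOREM 4.1: Let $0<\theta<1$. A vector $V$ is annihilated by some $M\in\mathbf A_\theta$ if and only if $|AV|\le\theta|A||V|$. This amounts to two conditions.

(a) The values at the ends of each edge are both zero, or have the same sign and differ by a factor of at most $(1+\theta)/(1-\theta)$. In particular, a factor $e^{2\theta}$ is allowed.

(b) $\bigl|\sum_js_{ij}z_{ij}\bigr|\le\theta\sum_j|z_{ij}|$ for $i=1,2,3$.

By (a), each tree is entirely positive, entirely negative, or zero. Suppose $V\ne0$ had at most two positive trees and at most two negative ones. Some row of $(s_{ij})$ would then give nonzero terms of one sign only, contrary to (b). So $V$ has at least three positive trees or at least three negative trees.

These two alternatives are disjoint open conditions, exchanged by $V\mapsto-V$. No null space can therefore contain a plane. Hence all members of $\mathbf A_\theta$ have rank $n$. Since $0\in\mathbf A_1$, we get $\theta_{\rm rank}=1$. It also follows that the unit null vector $V(M)$ with at least three positive trees depends continuously on $M\in\mathbf A_\theta$.

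*Square submatrices.* Let $\theta=1/(2\ell)=6/(n-3)$, and set tree $j$ equal to zero. Give the other centers the value 1. In row $i$, give end value 2 to the tree paired with $j$, and end value 1 to the other two. Interpolate geometrically along the legs. Then (a) and (b) hold. Since $j$ is arbitrary, each coordinate vanishes on some nonzero null vector. This proves the last assertion.

*Arbitrary hyperplanes.* Let $\theta=(2\ln n)/\ell=24\ln n/(n-3)$. Then $\theta<1$, and
$$e^{\theta\ell}=n^2>3(n+1)/\theta . \tag{4.1}$$
Let $N$ be normal to a proposed corrector hyperplane, scaled so that $\|N\|_\infty=1$. Suppose this maximum is attained at a vertex $p$ on leg $i$ of tree $j$. If $p$ is the center, choose any $i$. Let $j'$ be the tree paired with $j$ in row $i$.

Let $F$ take the value $e^{-\theta\operatorname{dist}(p,q)}$ at each vertex $q$ of tree $j$, and vanish elsewhere. Let $F'$ be its copy on tree $j'$. Write $\xi$ for the value of $F$ at the end of leg $i$, and $\eta$ for its common value at the other two ends. Then $\eta\le e^{-\theta\ell}\le\xi$.

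One of the vectors $F-F'$ and $F-F'+\theta e_p$, call it $G$, satisfies
$$|N^TG|\ge\theta/2 .$$
Both vectors satisfy (a), since $1+\theta\le e^\theta$.

We complete $\pm G$ to null vectors $V^\pm=\pm G+Z^\pm$, where $Z^\pm$ is positive on the remaining two trees and zero elsewhere.

- In each row other than $i$, the vector $\pm G$ contributes $2\eta$ or $-2\eta$, and the remaining trees have opposite coefficients. Give them end values $\eta$ and $3\eta$, in the order that makes the sum zero.
- In row $i$, give both remaining trees the end value $\theta\eta/2$. The sum has absolute value at most $\theta\xi+\theta\eta\le2\theta\xi$, so (b) holds.
- Give both centers the value $\eta$, and interpolate geometrically. By (4.1), condition (a) holds.

Each of $V^\pm$ has three positive trees, so it is a positive multiple of $V(M^\pm)$ for some $M^\pm\in\mathbf A_\theta$. The vectors $Z^\pm$ have $(n+1)/2$ nonzero entries, each at most $3\eta$. By (4.1),
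$$|N^TZ^\pm|\le\tfrac32(n+1)e^{-\theta\ell}<\theta/2 .$$
Hence $N^TV(M^+)$ and $N^TV(M^-)$ have opposite signs. Some $M$ on the segment between $M^+$ and $M^-$ has $N^TV(M)=0$. For this $M$, the product $MW$ is singular for every frame $W$ of the hyperplane. ∎

## 5. SUMMARY AND CONCLUSIONS

When the Jacobian matrix is enclosed as in Assumption 2.1, searching over predictors, frames and preconditioners can at most double the best coordinate step of the Gauss–Seidel test. Choosing the right coordinate can matter much more, since the largest-component rule may lose a factor approaching $n$. Passing to arbitrary convex regions in the simplified Newton test gains a factor of order $n^{1/4}$ at best.

The step comparisons concern one step from a point of the arc. They do not bound the total number of steps, and they do not model the implementation in [6] closely enough to predict its tables. They also do not apply to methods such as [5], which enclose the Jacobian matrix on a thin tube around the arc.

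Three gaps remain. The worst value of $\theta_{\rm rank}/\theta_{\rm crd}$ is located only between $n$ and $2n$. The worst value of $\theta_{\rm rank}/\theta_{\rm hyp}$ is determined only up to a factor of order $\log n$. Finally, we have not determined how much longer a step can be when the interval linear system is solved exactly.

## REFERENCES

1. Allgower, E. L., and Georg, K., "Numerical Continuation Methods: An Introduction," Springer, Berlin, 1990.
2. Ball, K., *The plank problem for symmetric bodies*, Invent. Math. **104** (1991), 535–543.
3. Bartl, D., and Fabian, M., *Can Pourciau's open mapping theorem be derived from Clarke's inverse mapping theorem easily?*, J. Math. Anal. Appl. **497** (2021), 124858.
4. Brualdi, R. A., and Shader, B. L., "Matrices of Sign-Solvable Linear Systems," Cambridge University Press, 1995.
5. Guillemot, A., and Lairez, P., *Validated numerics for algebraic path tracking*, arXiv:2401.17973 (2024).
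6. Kearfott, R. B., *An interval step control for continuation methods*, manuscript, University of Southwestern Louisiana.
7. Kearfott, R. B., and Xing, Z., *An interval step control for continuation methods*, SIAM J. Numer. Anal. **31** (1994), 892–914.
8. Lee, K., *A priori bounds for certified Krawczyk homotopy tracking*, arXiv:2512.01355 (2025).
9. Martin, B., Goldsztejn, A., Granvilliers, L., and Jermann, C., *Certified parallelotope continuation for one-manifolds*, SIAM J. Numer. Anal. **51** (2013), 3373–3401.
10. Neumaier, A., "Interval Methods for Systems of Equations," Cambridge University Press, 1990.
11. Rheinboldt, W. C., and Burkardt, J. V., *A locally parametrized continuation process*, ACM Trans. Math. Software **9** (1983), 215–235.
12. Rump, S. M., *Ill-conditioned matrices are componentwise near to singularity*, SIAM Rev. **41** (1999), 102–112.
13. Rump, S. M., *Ill-conditionedness need not be componentwise near to ill-posedness for least squares problems*, BIT **39** (1999), 143–151.
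14. Shary, S. P., *On full-rank interval matrices*, Numer. Anal. Appl. **7** (2014), 241–254.
15. Zhang, T., preprint on Rump's "100 Euro conjecture" (2026). Cited from memory; not used in the proofs.
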